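# ON CESÀRO AND STRONG HELLINGER CONSISTENCY OF LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nicoleris and Walker (2003) showed that an average of past density estimates is Hellinger consistent under a condition which appears weaker than consistency of the estimates themselves. We ask whether it is weaker for likelihood estimators. For independent observations from a member of any measurably parametrized family, consider the sequences of estimates whose likelihood is at least that of the true density. We prove that all of them satisfy the condition if and only if all of them are strongly consistent, and that a series test on the error probabilities decides the matter. The proof uses a sharp inequality which extends the Sparre Andersen–Spitzer formula from random walks to arbitrary symmetric statistics. For the exact maximizer alone the equivalence can fail, and we construct examples.

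*AMS subject classifications.* Primary 62G20; Secondary 62F12, 60G50.

*Keywords.* Cycle lemma, Hellinger consistency, maximum likelihood estimator, Spitzer's series, zero–one law.

## 1. INTRODUCTION

Suppose that $X_1,X_2,\ldots$ are independent observations from a member $f_0=f_{\theta_0}$ of a family $\{f_\theta:\theta\in\Theta\}$ of densities with respect to a $\sigma$-finite measure. We assume throughout that the sample space and $\Theta$ are standard Borel spaces, and that $f_\theta(x)$ is finite and jointly measurable. Write
$$L_n(\theta)=\prod_{i=1}^n f_\theta(X_i),\qquad h(f,g)=1-\int\sqrt{fg},$$
so that $h$ is half the squared Hellinger distance.

Let $T_n=T_n(X_1,\ldots,X_n)$ be estimates, with $T_0$ constant. We call them strongly consistent if $h(f_{T_n},f_0)\to0$ almost surely (*a.s.*). Nicoleris and Walker (2003, Lemma 1) proved that the condition
$$\frac1n\sum_{i=1}^n\sqrt{\frac{f_{T_{i-1}}(X_i)}{f_0(X_i)}}\to1\quad a.s.\tag{1}$$
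is equivalent to
$$\frac1n\sum_{i=1}^n h(f_{T_{i-1}},f_0)\to0\quad a.s.\tag{2}$$
By convexity, it makes the average $f^n=n^{-1}\sum_{i=1}^nf_{T_{i-1}}$ strongly consistent. They concluded that the average can succeed where the estimates fail, but had no example.

For unrestricted estimates an example is trivial: spoil a consistent sequence whenever $n$ is a power of two. The question of substance is whether the *likelihood* can mislead at infinitely many sample sizes, and yet at only a vanishing proportion of them.

Call $(T_n)$ a *Wald sequence* if $L_n(T_n)\ge L_n(\theta_0)$ *a.s.* for each $n$. Maximum likelihood estimators have this property, and it is the only property of theirs needed in the consistency proof of Wald (1949), or in the general entropy argument of van de Geer (1993). The error of a Wald sequence is at most
$$\rho_n=\sup\{h(f_\theta,f_0):L_n(\theta)\ge L_n(\theta_0)\}.$$
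We show that (1) holds for every Wald sequence exactly when every Wald sequence is strongly consistent, and that both are equivalent to
$$\sum_{n=1}^\infty\frac1n\,\mathrm P(\rho_n>\varepsilon)<\infty\quad\text{for all }\varepsilon>0.\tag{3}$$
When the series diverges, the set of $n$ with $\rho_n>\varepsilon$ has upper density one, *a.s.*

Wald's method was carried much further by Perlman (1972), who used reversed martingales and obtained converses under dominance conditions, and by Dudley (1998), who used one-sided bracketing. Sufficient conditions of this kind make the likelihood ratio exponentially small, uniformly away from $\theta_0$. Criterion (3) asks for no such margin, and is necessary and sufficient without compactness, continuity or integrability assumptions. The opposite passage, from a random sequence to its Cesàro means, is studied by Bibaut, Luedtke and van der Laan (2020).

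The closest earlier results belong to fluctuation theory. For a real random walk $S_n$, Sparre Andersen (1954) and Spitzer (1956) proved that
$$1+\sum_{n\ge1}t^n\,\mathrm P(S_1\le0,\ldots,S_n\le0)=\exp\Big\{\sum_{n\ge1}\frac{t^n}n\mathrm P(S_n\le0)\Big\},\quad 0\le t<1.\tag{4}$$
Spitzer showed that $S_n>0$ only finitely often if and only if $\sum_n\mathrm P(S_n>0)/n<\infty$. Related series describe the strong law in Banach spaces (de Acosta, 1981). Here we need a criterion for an arbitrary family of dependent walks, one for each $\theta$. We borrow from Spitzer the device of rotating the sample, and find that (4) survives as an inequality for all symmetric events, whether or not they come from sums.

Section 2 contains this inequality and the equivalence. Section 3 treats rates, wrong models, stopping rules and the exact maximizer. Section 4 gives three examples, two of them of the kind Nicoleris and Walker sought.

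## 2. THE RESULT

We need two lemmas. The first concerns any independent and identically distributed sequence. Call events $A_1,A_2,\ldots$ *symmetric* if each $A_n$ is determined by $X_1,\ldots,X_n$ and is unchanged when these are permuted. We identify $A_n$ with a set of $n$-tuples.

LEMMA 1. *Let $A_1,A_2,\ldots$ be symmetric events. Put $p_n=\mathrm P(A_n)$, $q_0=1$ and $q_n=\mathrm P(A_1^c\cap\cdots\cap A_n^c)$. Then*
$$nq_n\le\sum_{k=1}^n(1-p_k)\,q_{n-k},\qquad n\ge1,\tag{5}$$
*and*
$$\mathrm P\Big(\bigcup_{n\ge1}A_n\Big)\ge1-\exp\Big(-\sum_{n\ge1}\frac{p_n}n\Big).\tag{6}$$
*If $\sum_np_n/n=\infty$, then $A_n$ occurs infinitely often, a.s.*

PROOF. Call a word $(x_1,\ldots,x_k)$ *clean* if $(x_1,\ldots,x_j)\notin A_j$ for every $j\le k$. Initial segments of a clean word are clean. For $1\le l\le k$, let $E_{k,l}$ be the set of clean words of length $k$ such that none of the words $(x_j,\ldots,x_k)$, $2\le j\le l$, is clean. We first show that
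$$\sum_{l=1}^k\mathrm P(E_{k,l})\le1-p_k.\tag{7}$$

Let $X^{(l)}$ be the rotation of $(X_1,\ldots,X_k)$ which puts $X_1$ in position $l$. If $l<l'$, deleting the first $l'-l$ letters of $X^{(l')}$ leaves an initial segment of $X^{(l)}$. This remaining word starts at position $l'-l+1$ of $X^{(l')}$, which lies between $2$ and $l'$. So if $X^{(l)}$ is clean, then $X^{(l')}\notin E_{k,l'}$. The $k$ events $\{X^{(l)}\in E_{k,l}\}$ are therefore disjoint. They have probabilities $\mathrm P(E_{k,l})$, and by symmetry each is contained in $A_k^c$. This proves (7).

Now fix $1\le m\le n$. If $(X_1,\ldots,X_n)$ is clean, let $i$ be the largest of $0,\ldots,m-1$ for which $(X_{i+1},\ldots,X_n)$ is clean. Then $(X_1,\ldots,X_i)$ is clean and $(X_{i+1},\ldots,X_n)\in E_{n-i,m-i}$. The two blocks are independent, so
$$q_n\le\sum_{i=0}^{m-1}q_i\,\mathrm P(E_{n-i,m-i}).$$
Summing over $m$ and using (7),
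$$nq_n\le\sum_{i=0}^{n-1}q_i\sum_{l=1}^{n-i}\mathrm P(E_{n-i,l})\le\sum_{i=0}^{n-1}q_i(1-p_{n-i}),$$
which is (5).

Put $Q(t)=\sum_{n\ge0}q_nt^n$ for $0\le t<1$. By (5), $Q'(t)\le Q(t)\sum_{k\ge1}(1-p_k)t^{k-1}$. Integration gives
$$(1-t)Q(t)\le\exp\Big(-\sum_{k\ge1}\frac{p_kt^k}k\Big).$$
As $t\uparrow1$ the left side tends to $\lim_nq_n$, and (6) follows. For the last assertion, apply (6) with $A_1,\ldots,A_m$ replaced by empty sets, for each $m$. □

By (4), both (5) and (6) are equalities when $A_n=\{S_n>0\}$. The last assertion alone could also be obtained by a second moment argument, from the variance bound for $U$-statistics in Hoeffding (1948). We know of no earlier statement of the sharp inequalities.

We now return to the likelihood, and regard the observations as taking values in $\{f_0>0\}$. For a Borel set $B\subset\Theta$, define the symmetric events
$$A_n(B)=\{L_n(\theta)\ge L_n(\theta_0)\text{ for some }\theta\in B\}.$$
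These are projections of Borel sets, so they are measurable once the probability is completed. By the Jankov–von Neumann selection theorem (Kechris, 1995, Theorem 18.1), such a $\theta$ can be chosen measurably on $A_n(B)$. Hence there is a Wald sequence $(T_n^B)$ with $T_n^B\in B$ on $A_n(B)$ and $T_n^B=\theta_0$ elsewhere.

The second lemma says that a set which matches the true likelihood at time $n$ is likely to have done so at many earlier times.

LEMMA 2. *Write $A_i=A_i(B)$ and $N_n=\sum_{i=1}^n1_{A_i}$. Let $D\subset A_n$ be an event, possibly depending on the whole sequence, which is invariant under permutations of $X_1,\ldots,X_n$.*

(a) *For $0<u<1$, $\ \mathrm P(D\cap\{N_n\ge un\})\ge(1-u)\mathrm P(D)$.*

(b) *For $0<\delta<1$ there is $\kappa_\delta>0$, depending only on $\delta$, such that*
$$\sum_{(1-\delta)n\le i\le n}\mathrm P(D\cap A_i)\ge\kappa_\delta\,n\,\mathrm P(D).$$

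(c) $\mathrm P(A_1^c\cap\cdots\cap A_{n-1}^c\cap A_n)\le\mathrm P(A_n)/n$.

PROOF. Read indices modulo $n$. Let rotation $j$ replace $(X_1,\ldots,X_n)$ by $(X_{j+1},\ldots,X_{j+n})$, leaving later observations in place. Rotations preserve the probability and the event $D$.

Fix an outcome in $D$ and a $\theta\in B$ with $L_n(\theta)\ge L_n(\theta_0)$. The numbers $y_i=\log\{f_\theta(X_i)/f_0(X_i)\}$, $1\le i\le n$, are finite and have mean $\bar y\ge0$. The sequence $z_j=\sum_{i=1}^j(y_i-\bar y)$ has period $n$, and $y_{j+1}+\cdots+y_{j+i}=z_{j+i}-z_j+i\bar y$. Thus, for $1\le i\le n$,
$$z_{j+i}\ge z_j\ \Longrightarrow\ \text{rotation }j\text{ of the outcome lies in }A_i.\tag{8}$$

(a) Rank the $n$ residues in non-increasing order of $z$. If $j$ has rank $r$, then (8) shows that $N_n\ge r$ after rotation $j$. So at least $(1-u)n$ rotations have $N_n\ge un$. Integrating this count over $D$ gives (a).

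(b) Call a pair of residues $(j,j-l)$ *favourable* if $0\le l\le\delta n$ and $z_{j-l}\ge z_j$. Let $M$ be the number of favourable pairs. Choose $K\ge2$ with $K(1-\delta)^{K-1}\le1/2$, and draw $K$ residues independently and uniformly. With probability at least $1/2$, every draw has another draw between $0$ and $\delta n$ steps behind it. In that case, a draw with the least value of $z$ is the first member of a favourable pair of draws. The union bound gives $1/2\le K^2M/n^2$.

By (8), a favourable pair $(j,j-l)$ puts rotation $j$ in $A_{n-l}$. Integrating over $D$ gives (b) with $\kappa_\delta=1/(2K^2)$.

(c) Suppose two different rotations of a sample belong to the event on the left. They can be written $vw$ and $wv$, for non-empty words $v$ and $w$. Every $\theta\in B$ then has likelihood ratio less than one on $v$ and on $w$, and hence on $vw$. This contradicts $vw\in A_n$. So at most one of the $n$ rotations belongs to the event, and none does outside $A_n$. □

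Together the lemmas give a zero–one law.

THEOREM 1. *For a Borel set $B\subset\Theta$, put $\Sigma(B)=\sum_n\mathrm P\{A_n(B)\}/n$. Then*
$$1-e^{-\Sigma(B)}\le\mathrm P\Big\{\bigcup_{n\ge1}A_n(B)\Big\}\le\Sigma(B).\tag{9}$$
*If $\Sigma(B)<\infty$, then $A_n(B)$ occurs finitely often, a.s. If $\Sigma(B)=\infty$, then*
$$\limsup_n\frac1n\sum_{i=1}^n1_{A_i(B)}=1\quad a.s.\tag{10}$$

PROOF. The bounds (9) follow from (6) and Lemma 2(c). Let $\pi$ be the probability that $A_n=A_n(B)$ occurs infinitely often. We claim that $\pi>0$ implies (10).

Fix $m\le m'$. For $m\le n\le m'$, let $D_n$ be the event that $n$ is the last index in $[m,m']$ at which $A_n$ occurs. These events are disjoint. Also $D_n$ is determined by $A_n,\ldots,A_{m'}$, so it is invariant under permutations of $X_1,\ldots,X_n$. By Lemma 2(a), for $0<u<1$,
$$\mathrm P\Big(\sup_{n\ge m}\frac{N_n}n\ge u\Big)\ge\sum_{n=m}^{m'}\mathrm P(D_n\cap\{N_n\ge un\})\ge(1-u)\,\mathrm P\Big(\bigcup_{n=m}^{m'}A_n\Big).$$
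Letting $m'\to\infty$ and then $m\to\infty$ gives
$$\mathrm P(\limsup_nN_n/n\ge u)\ge(1-u)\pi>0.$$
Permuting the first $k$ observations changes $N_n$ by at most $k$. By the Hewitt–Savage law, the last probability is therefore one. Letting $u\uparrow1$ proves the claim.

If $\Sigma(B)=\infty$, then $\pi=1$ by Lemma 1, and (10) holds. If $\Sigma(B)<\infty$, then $\sum_n1_{A_n}/n<\infty$ *a.s.*, and Kronecker's lemma gives $N_n/n\to0$ *a.s.* The claim now forces $\pi=0$. □

The answer to our question follows.

THEOREM 2. *The following statements are equivalent.*

(i) *Every Wald sequence satisfies* (1).

(ii) *The series condition* (3) *holds.*

(iii) *Every Wald sequence is strongly consistent.*

*If the family is totally bounded in the Hellinger distance, they are also equivalent to*

(iv) *$h(f^n,f_0)\to0$ a.s. for every Wald sequence.*

PROOF. Put $B_\varepsilon=\{\theta:h(f_\theta,f_0)>\varepsilon\}$, so that $A_n(B_\varepsilon)=\{\rho_n>\varepsilon\}$. Under (ii), Theorem 1 gives $\rho_n\to0$ *a.s.*, and hence (iii). Strong consistency implies (2), so (iii) implies (i). By convexity, (i) implies (iv).

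Suppose that (ii) fails, so that $\Sigma(B_\varepsilon)=\infty$ for some $\varepsilon>0$. For $T_n=T_n^{B_\varepsilon}$, (10) shows that the averages in (2) have upper limit at least $\varepsilon$. Thus (i) fails.

Suppose also that the family is totally bounded. Cover $B_\varepsilon$ by finitely many sets of the form $B=\{\theta:h(f_\theta,g)\le\varepsilon/2\}$, with centres satisfying $h(g,f_0)>\varepsilon$. Since $\Sigma$ is subadditive, one of these has $\Sigma(B)=\infty$. Take $T_n=T_n^B$. The function $h(\cdot,g)$ is convex and at most one, so (10) gives $\liminf_nh(f^n,g)\le\varepsilon/2$ *a.s.* This rules out $h(f^n,f_0)\to0$, and (iv) fails. □

Consequently, any argument which verifies (1) from the inequality $L_n(T_n)\ge L_n(\theta_0)$ alone has already proved that the unaveraged estimator is strongly consistent.

## 3. CONSEQUENCES OF MAIN RESULTS

### *3.1. Rates of convergence*

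Criterion (3) involves only the marginal laws of the $\rho_n$. For instance, a bound $E\rho_n=O\{(\log n)^{-\beta}\}$ with $\beta>1$ already gives strong consistency. The marginal laws also determine almost sure rates, including the constant.

THEOREM 3. *Let $\varepsilon_n>0$ satisfy $\varepsilon_i/\varepsilon_n\to1$ whenever $n\to\infty$ and $i/n\to1$. Then, with $\inf\emptyset=\infty$,*
$$\limsup_n\frac{\rho_n}{\varepsilon_n}=\inf\Big\{c>0:\sum_n\frac1n\,\mathrm P(\rho_n>c\varepsilon_n)<\infty\Big\}\quad a.s.$$

PROOF. Denote the right side by $c_*$. If $0<c<c_*$, then $\rho_n>c\varepsilon_n$ infinitely often, by Lemma 1.

Now let $c>c'>c_*$. There is $\delta\in(0,1)$ such that, for all large $m$, we have $c\varepsilon_n\ge c'\varepsilon_i$ whenever $n\ge m$ and $(1-\delta)n\le i\le n$. Let $D_n$ be the event that $n$ is the last index in $[m,m']$ with $\rho_n>c\varepsilon_n$. Lemma 2(b), with $B=B_{c\varepsilon_n}$, gives
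$$\kappa_\delta\,\mathrm P(D_n)\le\sum_{(1-\delta)n\le i\le n}\frac1i\,\mathrm P(D_n\cap\{\rho_i>c'\varepsilon_i\}).$$
Sum over the disjoint events $D_n$ and let $m'\to\infty$. Then
$$\kappa_\delta\,\mathrm P(\rho_n>c\varepsilon_n\text{ for some }n\ge m)\le\sum_{i\ge(1-\delta)m}\frac1i\,\mathrm P(\rho_i>c'\varepsilon_i),$$
and the right side tends to zero as $m\to\infty$. □

In the family $N(\theta,1)$ with $\theta_0=0$, we have $\rho_n=1-\exp(-\bar X_n^2/2)$. Taking $\varepsilon_n=n^{-1}\log\log n$ gives $c_*=1$, which is the law of the iterated logarithm. Series forms of that law for sums appear in Davis (1968). Theorem 3 supplies such a test for $\rho_n$ in every family.

### *3.2. Robustness*

The proofs of Lemma 2 and Theorems 1 and 3 do not use the fact that the observations have density $f_0$. They remain valid for any independent and identically distributed observations, with two replacements:

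- the log-likelihood ratio becomes $\sum_iy_\theta(X_i)$, where $y_\theta(x)\in[-\infty,\infty)$ is jointly measurable and $y_{\theta_0}=0$;
- $h(f_\theta,f_0)$ becomes any non-negative Borel function of $\theta$.

These results therefore cover wrong models, with $\theta_0$ a pseudo-true value whose density is positive at the observations, as well as general $M$-estimation.

### *3.3. Stopping rules*

Nicoleris and Walker proposed monitoring an error bound as the data arrive. For bounds or tests which are symmetric in the data, Lemma 1 gives the least possible cost of such monitoring.

COROLLARY 1. *Let $0<\alpha<1$. If symmetric events satisfy $\mathrm P(A_n)\ge\alpha$ for $1\le n\le N$, then*
$$\mathrm P(A_1\cup\cdots\cup A_N)\ge1-\prod_{n=1}^N\Big(1-\frac\alpha n\Big).$$
*Equality is possible for every $\alpha$ and $N$.*

PROOF. The products $\bar q_n=\prod_{k\le n}(1-\alpha/k)$ satisfy $n\bar q_n=(1-\alpha)\sum_{i=0}^{n-1}\bar q_i$. So (5) gives $q_n\le\bar q_n$ by induction. For equality, take $A_n=\{S_n>0\}$ with Cauchy increments, shifted so that $\mathrm P(S_1>0)=\alpha$. Then $\mathrm P(A_n)=\alpha$ for all $n$, and (4) applies. □

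Thus symmetric tests of exact size $0.05$, repeated at $n=1,\ldots,100$, have overall size at least about $0.23$, whatever the statistics. Likewise, suppose symmetric confidence sets cover simultaneously for all $n$ with probability at least $1-\alpha$. By (6), their individual non-coverage probabilities $\alpha_n$ must satisfy $\sum_n\alpha_n/n\le-\log(1-\alpha)$.

### *3.4. The exact maximum likelihood estimator*

Suppose a maximum likelihood estimator $\hat f_n$ exists and is chosen symmetrically in the data. Lemma 1 and Kronecker's lemma give, respectively,
$$h(\hat f_n,f_0)\to0\ a.s.\ \Longrightarrow\ \sum_n\frac{\mathrm P\{h(\hat f_n,f_0)>\varepsilon\}}n<\infty\text{ for all }\varepsilon>0\ \Longrightarrow\ (2).\tag{11}$$
The same holds for any symmetric density estimator, such as the Bayes predictive density.

Suppose further that $\inf_{\theta\ne\theta_0}h(f_\theta,f_0)>0$ and that ties are resolved against $\theta_0$. Then $\{\hat f_n\ne f_0\}=A_n(\Theta\setminus\{\theta_0\})$, and Theorem 1 makes the three statements in (11) equivalent. In general neither implication can be reversed, as Section 4.2 shows.

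## 4. ILLUSTRATION

### *4.1. The logarithmic threshold occurs*

Let $f_0=(\pi_k)$ be a positive probability function on the positive integers. Add the alternatives $f_k=(f_0+\delta_k)/2$, where $\delta_k$ is the point mass at $k$. Then $c=\inf_{k\ge1}h(f_k,f_0)>0$. Let $A_n$ be the event that some alternative has likelihood at least that of $f_0$, and put $W_i=\log_2(1+1/\pi_{X_i})$.

If $k$ is observed $m$ times, the likelihood ratio of $f_k$ is $2^{-n}(1+1/\pi_k)^m$. Hence $A_n$ occurs whenever $\max_{i\le n}W_i\ge n$. It can occur otherwise in only two ways:

- An atom with $\pi_k<n^{-3}$ is observed at least twice. This has probability at most $1/n$.
- One of the remaining alternatives, at most $n^3$ in number, has likelihood ratio at least one. By Markov's inequality for the square root of the ratio, this has probability at most $n^3(1-c)^n$.

Therefore
$$\mathrm P(A_n)=1-\{1-\mathrm P(W_1\ge n)\}^n+O(1/n).$$

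For $\beta>0$, take $\pi_k$ proportional to $\{k(\log k)^2(\log\log k)^\beta\}^{-1}$ for large $k$. Then $\mathrm P(W_1\ge n)\asymp n^{-1}(\log n)^{-\beta}$, so $\mathrm P(A_n)\asymp(\log n)^{-\beta}$. With ties resolved against $f_0$, the maximum likelihood estimator is consistent in probability for every $\beta$, and strongly consistent exactly when $\beta>1$. For $\beta\le1$ it is wrong on a set of sample sizes of upper density one.

### *4.2. Failure at prescribed sample sizes*

Fix any set $J$ of positive integers. On $[0,2)$, let $f_0$ be the uniform density on $[0,1)$. For $j\ge8$, put $b_j=1/4$ if $j\in J$ and $b_j=1-1/j$ otherwise.

Divide $[0,1)$ into $2^j$ equal cells, which we call the cells of level $j$. For each union $C$ of exactly $j$ of them, define
$$f_{j,C}=\exp(j^{-1/2})\ \text{ on }C,\qquad f_{j,C}=b_j\ \text{ on }[0,1)\setminus C,$$
and spread the remaining mass uniformly on $[1,2)$. This is possible because $ej2^{-j}\le1/j$.

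The family consists of $f_0$ and all the $f_{j,C}$. Each level is finite. As $j\to\infty$, the densities approach $f_0$ in $L_1$ for $j\notin J$, and approach $\frac141_{[0,1)}+\frac341_{[1,2)}$ for $j\in J$. So the family is totally bounded, and
$$h(f_{j,C},f_0)=\tfrac121_J(j)+o(1).$$

Write $\ell_n$ for the log-likelihood. It is positive for some member and is at most $n/\sqrt j$ at level $j$, so a maximizer always exists.

Put $k_n=\lceil n^{1/5}\rceil$. Let $G_n$ be the event that the observations occupy distinct cells of level $k_n$, and that every density of lower level has $\ell_n<\sqrt n/2$. Level $j$ has at most $2^{j^2}$ members, each with $Ee^{\ell_n}\le1$. Hence
$$\mathrm P(G_n^c)\le n^22^{-k_n}+k_n2^{k_n^2}e^{-\sqrt n/2},$$
which is summable. On $G_n$, for $j\ge k_n$,
$$\ell_n(f_{j,C})\le\frac{\min(j,n)}{\sqrt j}=\sqrt n\,\min\Big(\sqrt{\frac jn},\sqrt{\frac nj}\Big).\tag{12}$$
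For $n\ge8$, the value $\sqrt n$ is attained exactly when $j=n$ and $C$ consists of the occupied cells. Thus the maximizer is eventually unique, and
$$h(\hat f_n,f_0)=\tfrac121_J(n)+o(1)\quad a.s.$$

Now let $J$ be infinite with density zero. Then $\hat f_n$ is not consistent even in probability, while (1) holds and $f^n$ is strongly consistent. Moreover, for large $n$,
$$\Big|\log\frac{\hat f_n(X_n)}{\hat f_{n-1}(X_n)}\Big|\le(n-1)^{-1/2}-\log b_{n-1}.$$
The earlier terms are finite, so these logarithms have Cesàro limit zero. The observable sufficient condition in Section 3.5 of Nicoleris and Walker (2003) therefore holds too.

Taking $J$ to be the powers of two shows that the first implication in (11) is strict. Taking the primes shows that the second is.

Finally, by (12), any estimate within $o(\sqrt n)$ of the maximal log-likelihood has a level $j$ with $j/n\to1$. When $J$ consists of the powers of two, all such sequences satisfy (2). So Theorem 2 becomes false if Wald sequences are replaced by sequences attaining a fixed fraction of the maximal likelihood.

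### *4.3. Consistency by cancellation*

On $[0,1)$, let $f_0=1$ and $f_k=1+r_k$, where $r_1,r_2,\ldots$ are the Rademacher functions. Oscillating densities of this type drive the Bayesian counterexample in Barron, Schervish and Wasserman (1999).

Almost surely, for each $n$, some $k$ has $r_k(X_i)=1$ for all $i\le n$. Every maximum likelihood estimator is such an $f_k$, so $h(\hat f_n,f_0)=1-2^{-1/2}$ for all $n\ge1$.

Let $(T_n)$ be any Wald sequence. For $i<j$, the event $T_i=T_j\ne0$ requires $r_{T_i}=1$ at $X_{i+1},\ldots,X_j$, and so has probability at most $2^{-(j-i)}$. By orthonormality,
$$2E\,h(f^n,f_0)\le E\int(f^n-1)^2=\frac1{n^2}\sum_{i,j=0}^{n-1}\mathrm P(T_i=T_j\ne0)\le\frac3n.$$
Hence $\int(f^n-1)^2\to0$ *a.s.* along the squares. Since $|f^n-f^m|\le2(n-m)/n$ for $m\le n$, convergence holds along the whole sequence.

Here the average is strongly consistent although the maximizer is wrong at every sample size and violates (1). Statement (iv) of Theorem 2 holds while (i)–(iii) fail, so total boundedness cannot be omitted from the last part of that theorem.
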